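# The Limits of Adaptive Mode Estimation when Anisotropic Smoothness Is Assumed Only at the Mode

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klemelä (2005) obtained the adaptive rate $(\log n/n)^{(s-1)/(2s+d)}$ for the mode of a density whose smoothness $s>2$ is assumed only at the mode. We determine how far this rate can be improved when the density is smoother in some directions than in others. We consider power losses, densities that are strongly concave on their support, and smoothness indices in a compact subinterval of $(2,\infty)$.

If the smoothness is $s$ in $k<d$ directions and higher in the others, the minimax rate is faster by a power of $n$. We prove that an estimator which keeps the isotropic adaptive rates can gain only the factor
$$(\log n)^{-\beta},\qquad \beta=\frac{s-1}{2s+d}\cdot\frac{(d+2)s}{(k+2)s+d-k},$$
and that this gain is attained. We also find the exact gain when the directions are unknown, characterize all families of rate exponents attainable by one estimator, and find the minimax rate for unknown directions.

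**Mathematics Subject Classifications:** 62G05, 62G20

**Key Words:** Adaptive estimation, Anisotropy, Bandwidth matrix, Minimax risk, Pointwise smoothness.

## 1 Introduction

Parzen (1962) estimated the mode of a density by maximizing a kernel estimator. Minimax rates for the mode were established by Hasminskii (1979) and, in several dimensions, by Tsybakov (1990). Klemelä (2005) chose the bandwidth by the method of Lepski (1990, 1992) and showed that unknown smoothness costs a logarithmic factor. Beyond two derivatives, his classes require only that the density be close to a polynomial at the mode itself. Later work on adaptive mode estimation, such as Arias-Castro, Qiao and Zheng (2022), also uses isotropic conditions.

Klemelä uses the same bandwidth in every direction. The natural improvement is to select a bandwidth matrix, and the theory for the value of a function at a point suggests a gain of a power of $n$. Kerkyacharian, Lepski and Picard (2001) extended Lepski's method to vectors of bandwidths, and Goldenshluger and Lepski (2008) extended it to rotated kernels. Over anisotropic Hölder or Nikolskii classes, adaptation costs only a logarithm; see Klutchnikoff (2014) and Rebelles (2015). Serdyukova (2026) gives a logarithmic lower bound for the cost of unknown axes. These classes impose smoothness throughout a neighbourhood.

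We show that the improvement is not available when smoothness is imposed at the mode only. An estimator with Klemelä's rates on the isotropic classes cannot gain a power of $n$ on any anisotropic class, even on one specified in advance. It can gain a certain power of $\log n$, which we determine exactly (Theorems 1 and 2). Theorem 3 describes all the other compromises between the classes. Theorem 4 shows that, when the axes are unknown, only the smaller half of the smoothness indices affects the minimax rate. Proposition 5 shows that the polynomial losses disappear under smoothness in a neighbourhood.

The closest earlier result is that of Cai and Low (2005). They showed that adaptation for a linear functional over two convex classes is governed by a between-class modulus of continuity. They also gave a univariate example, with different smoothness on the two sides of a point, where adaptation costs a power of $n$. Our exponent $r(S,T)$ plays the role of the exponent of their modulus. Our problem concerns a nonlinear functional and a continuum of non-nested classes, and two of our sharp bounds use mixtures in place of pairs. The max–min step of our estimator follows Juditsky and Nemirovski (2020).

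We write $Df$ and $D^2f$ for the gradient and the Hessian, $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_{max}$ for the maximum norm of a vector. Further, $B(x,\varrho)$ is a closed ball, $I$ is the identity matrix, and $\preceq$ is the usual order of symmetric matrices.

Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2 Results

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbf R^d$, $d\ge2$, and let $x_f$ be the mode of $f$.

Fix $2<s_*<s^*<\infty$. Let $\mathbb S$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[s_*,s^*]$. A matrix $S\in\mathbb S$ with eigenvalues $s_1\le\dots\le s_d$ and orthonormal eigenvectors $q_i$ represents smoothness $s_i$ in direction $q_i$. We call the eigenspace of $s_1$ the *rough subspace* of $S$ and denote its dimension by $k$. Put
$$A_S(\epsilon)=\sum_{i=1}^d\epsilon^{-2/s_i}q_iq_i^T,\qquad E_S(\epsilon)=\{x:x^TA_S(\epsilon)x\le1\},\qquad |x|_S=\inf\{\epsilon>0:x\in E_S(\epsilon)\}.$$
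Then $|x|_S$ is of the order of $\sum_i|q_i^Tx|^{s_i}$, and $|x|_{sI}=\|x\|^s$. Our classes are
$$\mathcal F_S=\{f:\ \rho_S(f)\le L,\ f\text{ satisfies Assumption 1}\},\qquad 
\rho_S(f)=\inf_\Pi\sup_{x\ne0}\frac{|f(x_f+x)-\Pi(x)|}{|x|_S},$$
where $\Pi$ ranges over polynomials of degree less than $s_d$. For $S=sI$ this is Klemelä's Taylor semi-norm. The next assumption is a version of his regularity assumption.

**Assumption 1**

1. *The set $U=\{f>0\}$ is open and convex, has diameter at most $\gamma^*$, and contains $B(x_f,\varrho)$. Also, $f\le f^*$.*
2. *On $U$, $f$ is twice differentiable and $-f^{**}I\preceq D^2f\preceq-c_*I$.*
3. *For $x,y\in U$, $\|D^2f(x)-D^2f(y)\|\le\Delta(\|x-y\|)$, where $\Delta$ is nondecreasing and $\Delta(0+)=0$.*

All the constants are positive. To exclude degenerate classes, we suppose that they leave room for a paraboloid. That is, for some $a>1$, the density $f_0(x)=b(a^2-\|x\|^2)_+$ satisfies
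$$\varrho<a\le\gamma^*/2,\qquad ba^2<f^*,\qquad c_*<2b<f^{**},\qquad b<L. \tag{1}$$
We also suppose that $\Delta(t)\ge ct^\alpha$ on $[0,2a]$ for some $c>0$, where $\alpha=\min\{1,s_*-2\}$.

For a fixed $p\ge1$, the normalized risk of an estimator $x_n$ is
$$\mathcal R_{n,S}(x_n,\psi)=\sup_{f\in\mathcal F_S}E_f\left(\psi^{-p}\|x_n-x_f\|^p\right).$$
Let $r_s=(s-1)/(2s+d)$ and $\psi_s=(\log n/n)^{r_s}$.

**Definition 1** *An estimator $x_n$ is ISOTROPICALLY ADAPTIVE if*
$$\limsup_{n\to\infty}\ \sup_{t\in[s_*,s^*]}\mathcal R_{n,tI}(x_n,\psi_t)<\infty. \tag{2}$$

For $1\le k<d$ and $1\le\ell\le\log n$, define
$$\chi_{s,k}(\ell)=\psi_s\left(\frac{\ell}{\log n}\right)^{\beta(s,k)},\qquad \beta(s,k)=r_s\,\frac{(d+2)s}{(k+2)s+d-k},$$
and
$$\bar\chi_{s,k}=\begin{cases}\chi_{s,k}(1),&1=k<d/2,\\ \chi_{s,k}(\log\log n),&2\le k<d/2,\\ n^{-r_s},&d/2\le k<d.\end{cases}$$

**Theorem 1** *Let $S\in\mathbb S$ have smallest eigenvalue $s$, of multiplicity $k<d$. Every isotropically adaptive estimator $x_n$ satisfies*
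$$\liminf_{n\to\infty}\mathcal R_{n,S}(x_n,\chi_{s,k}(1))>0,\qquad 
\liminf_{n\to\infty}\ \sup_{Q}\mathcal R_{n,QSQ^T}(x_n,\bar\chi_{s,k})>0,$$
*where $Q$ ranges over the orthogonal matrices.*

The proof is in Section 4.3. We now construct estimators that attain these bounds. Let $K$ be an infinitely differentiable kernel supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\dots,\lceil s^*\rceil$. For a positive definite matrix $A$, put
$$K_A(x)=(\det A)^{1/2}K(A^{1/2}x),\qquad \hat f_A(x)=\frac1n\sum_{i=1}^nK_A(x-X_i).$$
Let $\tilde x$ be an observation with the largest number of observations within distance $\varrho_0=\varrho(c_*/f^{**})^{1/2}/32$ of it. Let $\hat x_A$ be a measurable maximizer of $\hat f_A$ on $B(\tilde x,\varrho/4)$.

We round bandwidth matrices as follows. Let $\lambda$ be the largest integer power of 2 not exceeding the smallest eigenvalue of $A$. Round the entries of $A/\lambda$ down to multiples of $1/d$, add $I$, and multiply by $\lambda$. The result $\bar A$ satisfies $A\preceq\bar A\preceq3A$. For $v>0$ and $z\geq1$,
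$$\#\{\bar A:\ vI\preceq A\preceq zvI\}\le Cz^{d^2+1}. \tag{3}$$

For $S,T\in\mathbb S$, let $m=m(S,T)$ be the smallest of their $2d$ eigenvalues. For a level of accuracy $\delta\in(0,1)$, define
$$\hat x_\delta(S,T)=\hat x_{\bar A},\qquad A=A_S(\epsilon)+A_T(\epsilon),\qquad \epsilon=\delta^{m/(m-1)}. \tag{4}$$
This estimator is symmetric in $S$ and $T$. Its kernel is supported in $E_S(\epsilon)\cap E_T(\epsilon)$.

The procedure takes as input a set of *candidates* $\mathcal C\subset\mathbb S$ and a *target* $\tau(S)\in[1/n,\psi_{s_*}]$ for each candidate. Let $\delta_j=2^{-j}n^{-r_{s_*}/2}$ and $\mathcal C_j=\{S\in\mathcal C:\tau(S)\le\delta_j\}$. For each $j\ge0$ with $\mathcal C_j\neq\emptyset$, define, coordinate by coordinate,
$$y_j=\max_{S\in\mathcal C_j}\ \min_{T\in\mathcal C_j}\ \hat x_{\delta_j}(S,T). \tag{5}$$
By (3), only finitely many estimators occur here. With a sufficiently large constant $M$, let
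$$x_n^*=y_{\hat\jmath},\qquad \hat\jmath=\max\{j:\ \|y_j-y_l\|_{max}\le2M\delta_l\ \text{ for all } l\le j\}.$$
The proofs specify the candidates and targets, and in two cases they modify some of the estimators (4).

Let $g_n=(\log n)^{-1/2}$, and let $\mathbb S_n$ be the set of $S\in\mathbb S$ with $k<d$ and $s_{k+1}\ge s_1+g_n$. Every $S\in\mathbb S$ that is not a multiple of $I$ belongs to $\mathbb S_n$ for large $n$.

**Theorem 2**

1. *Let $\mathcal V$ be a family of nonzero subspaces such that $V+W\ne\mathbf R^d$ for all $V,W\in\mathcal V$. Put $\ell=1$ if $\mathcal V$ is finite or consists of lines, and $\ell=\log\log n$ otherwise. There is an isotropically adaptive estimator with*
$$\limsup_{n\to\infty}\ \sup_S\ \mathcal R_{n,S}(x_n^*,\chi_{s_1,k}(\ell))<\infty,$$
*where the supremum is over all $S\in\mathbb S_n$ whose rough subspace belongs to $\mathcal V$.*
2. *There is an isotropically adaptive estimator with*
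$$\limsup_{n\to\infty}\ \sup_{S\in\mathbb S_n}\mathcal R_{n,S}(x_n^*,n^{-r_{s_1}})<\infty .$$

*Both estimators also have the rate $n^{-r_{s^*}}$ on $\mathcal F_{s^*I}$.*

**Remark 1.** Both bounds of Theorem 1 are therefore sharp for every $S$. For the first, let $\mathcal V$ consist of the rough subspace of $S$. For the second, take all subspaces of dimension $k$ if $k<d/2$, and use part 2 otherwise. The last statement of Theorem 2 corresponds to the logarithm-free rate at the upper end of Klemelä's scale.

We next drop requirement (2). Given $S,T\in\mathbb S$, give each of their $2d$ eigenvectors a weight equal to the reciprocal of its eigenvalue. Let $\kappa=\kappa(S,T)$ be the largest total weight of a basis of $\mathbf R^d$ chosen from these vectors. Define
$$r(S,T)=\frac{1-1/m(S,T)}{2+\kappa(S,T)} .$$
Then $r_{s_*}\le r(S,T)<1/2$, $\kappa(S,S)=\sum_i1/s_i$, and $r(sI,sI)=r_s$.

**Theorem 3** *For any $\mathcal S\subset\mathbb S$ and any $\nu:\mathcal S\to(0,\infty)$, the following are equivalent.*

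1. *Some estimator satisfies $\limsup_n\mathcal R_{n,S}(x_n,n^{-\nu(S)+\eta})<\infty$ for all $S\in\mathcal S$ and $\eta>0$.*
2. *For all $S,T\in\mathcal S$, $\min\{\nu(S),\nu(T)\}\le r(S,T)$.*
3. *Some estimator satisfies $\limsup_n\sup_{S\in\mathcal S}\mathcal R_{n,S}(x_n,(\log n/n)^{\nu(S)})<\infty$.*

**Theorem 4** *Let $S\in\mathbb S$. The minimax rate on $\mathcal F_S$ is $n^{-r(S,S)}$. The minimax rate on $\bigcup_Q\mathcal F_{QSQ^T}$, with $Q$ orthogonal, is $n^{-r_{s_1}}$ if $k\ge d/2$. If $k<d/2$, it is*
$$\left(\frac{\log n}{n}\right)^{\bar r},\qquad \bar r=\frac{1-1/s_1}{2+\sum_{i=1}^d1/s_{\lceil i/2\rceil}} .$$

For comparison, let $\mathcal H_S$ consist of the densities that satisfy Assumption 1 and the following condition. For every $y\in B(x_f,\varrho/2)$ there is a polynomial $\Pi_y$ of degree less than $s_d$ with $|f(y+x)-\Pi_y(x)|\le L|x|_S$ for $\|x\|\le\varrho/2$. The convolution idea of Goldenshluger and Lepski (2008) then carries over to the mode.

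**Proposition 5** *One estimator attains the rate $(\log n/n)^{r(S,S)}$ on $\mathcal H_S$, uniformly in $S\in\mathbb S$.*

## 3 Examples

**Two anisotropic classes.** Suppose that $[3,18]\subset[s_*,s^*]$. The first four rows of the table are the optimal rates given by Theorems 1, 2 and 4.

| | $d=2$, eigenvalues $3,9$ | $d=10$, eigenvalues $3,18,\dots,18$ |
|---|---|---|
| Known axes | $n^{-3/11}$ | $n^{-4/17}$ |
| Unknown axes | $n^{-1/4}$ | $(\log n/n)^{3/14}$ |
| Known axes, subject to (2) | $n^{-1/4}(\log n)^{-1/20}$ | $(n\log n)^{-1/8}$ |
| Unknown axes, subject to (2) | $n^{-1/4}$ | $(n\log n)^{-1/8}$ |
| Isotropic rate $\psi_3$ | $(\log n/n)^{1/4}$ | $(\log n/n)^{1/8}$ |

**The cost of using anisotropy.** Suppose that an estimator attains the minimax rate on $\mathcal F_S$, and let $s_1<t<s_d$. Then $r(S,tI)$ is smaller than both $r(S,S)$ and $r_t$. By Theorem 3, the exponent of the estimator on $\mathcal F_{tI}$ is at most $r(S,tI)$. It thus loses a power of $n$ on every isotropic class in this range.

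**The obstruction.** Tilt a paraboloid on a long thin ellipsoid around its top. The mode moves, and the new density is anisotropically smooth at its mode. Now remove the tilt on a small central ball. The mode moves back, and the resulting density is isotropically smooth at its mode, although it is rough nearby. Only observations in the intersection of the ellipsoid and the ball can distinguish the two densities.

## 4 Proofs of the results

Throughout, $n$ is sufficiently large. The positive constants $c,C$ may change from line to line and do not depend on $n$. In the upper bounds they also do not depend on $f,S,T,\delta$.

### 4.1 Preliminary Lemmas

The definition of $|x|_S$ gives $|q_i^Tx|\le|x|_S^{1/s_i}$ and $|zx|_S\le z^{s^*}|x|_S$ for $z\ge1$. It also gives $|x|_S\le\|x\|^{s_*}$ for $\|x\|\le1$, and the reverse inequality for $\|x\|\ge1$.

By the Cauchy–Binet formula, $\det(A_S(\epsilon)+A_T(\epsilon))$ is a sum over the bases chosen from the $2d$ eigenvectors. A basis of weight $v$ contributes its squared determinant times $\epsilon^{-2v}$. Hence, for $\epsilon\le1$,
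$$c_{S,T}\,\epsilon^{-2\kappa}\le\det(A_S(\epsilon)+A_T(\epsilon))\le4^d\epsilon^{-2\kappa},\qquad c_{S,T}>0. \tag{6}$$
In particular, $\kappa$ does not depend on the choice of eigenvectors. If $S$ and $T$ commute, we may take $c_{S,T}=1$.

For a pair $(S,T)$ and a level $\delta$, we take $\epsilon$ from (4) and write
$$h=\epsilon^{1/m}=\epsilon/\delta,\qquad \Lambda=\Lambda(S,T)=n\epsilon^{2+\kappa}=n\delta^{1/r(S,T)},\qquad \Lambda_t=n\delta^{1/r_t}.$$
The following identity is the source of the exponent $\beta$.

**Lemma 6** *Let $S$ have $k<d$, and let $s=s_1\le t\le s_{k+1}$. Put $\zeta=\epsilon^{1/t-1/s}$ and $\vartheta_t=(d-k)(t-1)/((d+2)t)$. Then*
$$\Lambda(S,tI)=\Lambda_s\zeta^{d-k}=\Lambda_s^{1-\vartheta_t}\Lambda_t^{\vartheta_t}, \tag{7}$$
*and consequently*
$$\Lambda(S,tI)=\ell\left(\frac{\log n}{\ell}\right)^{\frac{\vartheta_t-\vartheta_s}{1-\vartheta_s}}\left(\frac{\delta}{\chi_{s,k}(\ell)}\right)^{\frac{1-\vartheta_t}{r_s}}\left(\frac{\delta}{\psi_t}\right)^{\frac{\vartheta_t}{r_t}}. \tag{8}$$

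*Proof.* Here $m=s$ and $\kappa=k/s+(d-k)/t$, which gives the first equality. The second follows from
$$\frac1{r(S,tI)}=2+\frac{k+2+(d-k)s/t}{s-1}=\frac{1-\vartheta_t}{r_s}+\frac{\vartheta_t}{r_t}.$$
Formula (8) follows from (7) and $\beta(s,k)=r_s/(1-\vartheta_s)$. □

Note that $\vartheta_t$ increases with $t$ and is bounded away from 0 and 1.

Call $f$ *$S$-regular* if it satisfies Assumption 1 and some polynomial $\Pi$ of degree less than $s^*$ satisfies $|f(x_f+x)-\Pi(x)|\le2L|x|_S$ for $\|x\|\le1$. Then $D\Pi(0)=0$ and $D^2\Pi(0)=D^2f(x_f)$. Every $f\in\mathcal F_S$ is $S$-regular. Regularity is preserved when eigenvalues of $S$ are decreased and the eigenvectors are kept.

**Lemma 7** *Let $f$ be $S$-regular, $T\in\mathbb S$, $1/n\le\delta\le\delta_0$, and $\Lambda=\Lambda(S,T)\ge1$. For all sufficiently large $M$, with $c,C$ independent of $M$,*
$$P_f\left(\|\hat x_\delta(S,T)-x_f\|>M\delta\right)\le Ce^{-cM\Lambda}+Ce^{-n^c}.$$

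*Proof.* We first locate $\tilde x$. If $\|y-x_f\|\le\varrho_0$, then $f\ge f(x_f)-c_*\varrho^2/512$ on $B(y,\varrho_0)$. If $\|y-x_f\|>\varrho/4$, then $f\le f(x_f)-c_*\varrho^2/128$ on $B(y,\varrho_0)$. The latter holds outside $U$ as well, because $f(x_f)\ge c_*\varrho^2/2$. Some observation falls in $B(x_f,\varrho_0)$ with probability at least $1-e^{-cn}$. The Vapnik–Chervonenkis inequality for balls therefore gives $\|\tilde x-x_f\|\le\varrho/4$ with probability at least $1-Ce^{-cn}$.

Let $A$ now denote the rounded matrix in (4). We have $\|A\|\le6h^{-2}$. By (6), every partial derivative $\partial$ of order $i\le3$ satisfies
$$\|\partial K_A\|_1\le Ch^{-i},\qquad \|\partial K_A\|_\infty\le C\epsilon^{-\kappa}h^{-i}. \tag{9}$$
Since $f\le f^*$, Bernstein's inequality gives
$$P_f\left(|\partial\hat f_A(x)-E_f\partial\hat f_A(x)|>zh^{-i}\right)\le2\exp\{-cn\epsilon^\kappa z^2/(1+z)\}. \tag{10}$$

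On $B(x_f,\varrho/2)$, the bias of $D^2\hat f_A$ is at most $\|K\|_1\Delta(\epsilon^{1/s^*})=o(1)$. Apply (10) with $i=2$ and $z$ a small multiple of $h^2$. The exponent is of order $n\epsilon^\kappa h^4=\Lambda\epsilon^{-2(1-2/m)}\ge n^c$. By (9), the third derivatives are bounded by $n^C$, so a union bound over a grid of $n^C$ points controls the whole ball. Thus $D^2\hat f_A\preceq-c_*I/2$ on $B(x_f,\varrho/2)$ with probability at least $1-Ce^{-n^c}$.

On these events,
$$0\le\hat f_A(\hat x_A)-\hat f_A(x_f)\le\|D\hat f_A(x_f)\|\,\|\hat x_A-x_f\|-\tfrac14c_*\|\hat x_A-x_f\|^2,$$
so $\|\hat x_A-x_f\|\le4\|D\hat f_A(x_f)\|/c_*$.

The kernel $K_A$ reproduces $\Pi$ and is supported in $E_S(\epsilon)$. Hence $\|E_fD\hat f_A(x_f)\|\le C\epsilon/h=C\delta$. It remains to apply (10) with $i=1$ and $z=cM\epsilon$. □

Call a pair *easy* at level $\delta$ if $\Lambda\ge\log n$. By (3), at most $n^C$ bandwidth matrices occur altogether. For large $M$, the bounds of Lemma 7 for the distinct estimators of all easy pairs, at all levels, therefore sum to at most $n^{-3p}$. The same is true of the terms $Ce^{-n^c}$ for the other pairs.

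**Lemma 8** *Let $f$ satisfy Assumption 1, let $S\in\mathcal C$, and put $\tau=\tau(S)$. Suppose that, whenever $\delta_j\ge\tau$,*
$$P_f\Big(\max_{T\in\mathcal C_j}\|\hat x_{\delta_j}(S,T)-x_f\|>M\delta_j\Big)\le C(\tau/\delta_j)^{3p}. \tag{11}$$
*Then $E_f\|x_n^*-x_f\|^p\le C'\tau^p$.*

*Proof.* Let $G_j$ be the complement of the event in (11). By symmetry, each coordinate of (5) lies between the minimum and the maximum over $T$ of that coordinate of $\hat x_{\delta_j}(S,T)$. Thus $\|y_j-x_f\|_{max}\le M\delta_j$ on $G_j$.

On $G_0\cap\dots\cap G_j$ we get $\hat\jmath\ge j$, and hence $\|x_n^*-x_f\|_{max}\le3M\delta_j$. The error is always bounded, because $\tilde x\in U$. Splitting according to the first $G_j$ that fails gives
$$E_f\|x_n^*-x_f\|^p\le C\tau^p+C\sum_{j:\,\delta_j\ge\tau}\delta_j^p(\tau/\delta_j)^{3p}+C(\tau/\delta_0)^{3p}.$$
The sum is geometric. The last term is at most $C\tau^p$, since $\tau\le\psi_{s_*}\le\delta_0^{3/2}$. □

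This proof uses only the symmetry and boundedness of the estimators (4). Since $\tau\ge1/n$, events of probability $O(n^{-3p})$ may be ignored in checking (11). In particular, easy pairs may be ignored.

### 4.2 Proof of Theorem 2

**Candidates for part 1.** Let $G=\{s_*+i/\log n:i=0,1,\dots\}\cap[s_*,s^*)$. Let $S_{s,V}$ have eigenvalue $s$ on $V$ and $s+g_n$ on $V^\perp$. The candidates are:

- $tI$ for $t\in G$, with target $\psi_t$;
- $s^*I$, with target $n^{-r_{s^*}}$;
- $S_{s,V}$ for $V\in\mathcal V$ and $s\in G$ with $s\le s^*-g_n$, with target $\chi_{s,\dim V}(\ell)$.

The derivatives in $s$ of $\log\psi_s$ and $\log\chi_{s,k}(\ell)$ lie between $-C\log n$ and $-c\log n$. So the targets decrease geometrically along $G$, with bounded consecutive ratios. Each density covered by part 1, including the isotropic ones, is thus regular for a candidate whose target has the required order. It suffices to check (11).

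At a level $\delta=\delta_j$, the pairs in $\mathcal C_j$ are of four types.

(a) One member is $tI$ with $t\in G$, and the other has no eigenvalue below $t$. Then $\Lambda=\Lambda_t\ge\log n$, so the pair is easy.

(b) One member is $S_{s,V}$. The other is $S_{t,W}$ with $t\ge s$, or $tI$ with $t\ge s+g_n$. Since $V+W\ne\mathbf R^d$, every basis contains a vector of weight at most $1/(s+g_n)$. Hence $\kappa\le d/s-cg_n$ and
$$\Lambda\ge\Lambda_s\epsilon^{-cg_n}\ge(\log n)^{-C}e^{c\sqrt{\log n}}\ge\log n .$$
This pair is also easy.

(c) Both members are $s^*I$. Then $\Lambda=(\delta/\tau(s^*I))^{1/r_{s^*}}$, and Lemma 7 gives a bound of the form (11).

(d) The members are $S_{s,V}$ and $tI$, with $s<t<s+g_n$. By (8),
$$\Lambda\ge\ell\,(\delta/\chi_{s,k}(\ell))^c(\delta/\psi_t)^c. \tag{12}$$
If the pair is not easy, then (7) and $\Lambda_s\geq(\log n)^{-C}$ give, for some constant $C_1$,
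$$1\le\zeta\le(\log n)^{C_1}. \tag{13}$$

**Summation.** Suppose first that $\mathcal V$ is finite or that $\ell=\log\log n$. For fixed $(s,k,t)$, the pairs of type (d) that are not easy produce at most $e^{C\ell}$ distinct estimators. This is clear for finite $\mathcal V$. Otherwise it follows from (3) and (13), since the spectrum of $A$ in (4) lies in $[\epsilon^{-2/t},2\zeta^2\epsilon^{-2/t}]$.

Fix the member of the pair for which $f$ is regular, and let $\tau$ be its target. The targets of its partners are at most $\delta$ and decrease geometrically along $G$. By Lemma 7 and (12), these pairs contribute to (11) at most
$$C\sum_{i\ge0}\exp\{C\ell-cM\ell(\delta/\tau)^ce^{ci}\}\le C(\tau/\delta)^{3p} \tag{14}$$
for large $M$. This proves part 1 in these cases.

**Families of lines.** Now let $\mathcal V$ consist of lines and let $\ell=1$. Split the sample into two halves, which affects only constants.

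From the first half compute an estimator $\check x$, using only the candidates $S_{s,V}$, with the smaller targets $\chi_{s,1}(1)(\log n)^{-C_1}$. The calculation in (b) shows that all pairs are still easy. By the proof of Lemma 8, every $S_{s,V}$-regular $f$ satisfies
$$\|\check x-x_f\|\le C\chi_{s,1}(1)(\log n)^{-C_1} \tag{15}$$
with probability at least $1-n^{-3p}$. We condition on $\check x$ and run the original procedure on the second half, with a new constant $M$.

We redefine (4) only for pairs of type (d) that are not easy. Take a maximal $1/\zeta$-separated set of unit vectors. Choose a member $u$ within $1/\zeta$ of a unit vector of $V$, and put
$$A=\epsilon^{-2/s}uu^T+\epsilon^{-2/t}I,\qquad Z_u=\epsilon^{-1}A^{-1/2}D\hat f_A(\check x).$$
The support of $K_A$ lies in $3E_{S_{s,V}}(\epsilon)\cap E_{tI}(\epsilon)$. The function $A^{-1/2}DK_A$ has $L_1$ norm at most $C$ and supremum at most $C\epsilon^{-\kappa}$. So, as in (10),
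$$P_f(\|Z_u-E_fZ_u\|>z)\le Ce^{-cz\Lambda},\qquad z\ge1. \tag{16}$$
Let $\delta'=\max\{\delta,\psi_s\}$. The new estimator for the pair equals $\check x$ if
$$\|Z_u\|\le\sqrt M\quad\text{and}\quad\|\check x-\hat x_{\delta'}(sI,sI)\|\le h/2, \tag{17}$$
and equals $\hat x_\delta(tI,tI)$ otherwise.

If $f$ is regular for either member of the pair, then it is $sI$-regular. The pair $(sI,sI)$ is easy at level $\delta'$. We may therefore assume that $\|\hat x_{\delta'}(sI,sI)-x_f\|\le M\delta'=o(h)$.

Suppose that $f$ is $S_{s,V}$-regular. By (13) and (15), we may assume that $\|\check x-x_f\|\le C\delta/\zeta$. As in Lemma 7, $\|A^{-1/2}E_fD\hat f_A(x_f)\|\le C\epsilon$. Also, $\|A^{-1/2}\|\le h\zeta$, and $K_A*f$ has a bounded Hessian near $x_f$. Hence $\|E_fZ_u\|\le C$. By (16), condition (17) fails with probability at most $Ce^{-c\sqrt M\Lambda}$.

Suppose instead that $f$ is $tI$-regular. The pair $(tI,tI)$ is easy. So an error larger than $M\delta$ requires that $M\delta<\|\check x-x_f\|\le h$ and that $\|Z_u\|\le\sqrt M$ for some $u$. For such $\check x$, the kernel centred at $\check x$ is supported in $B(x_f,2\epsilon^{1/t})$. Therefore
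$$E_fZ_u=\epsilon^{-1}A^{-1/2}v+O(1),\qquad v=D\Pi(\check x-x_f).$$
The polynomial $\Pi$ is bounded on the unit ball, so its coefficients are bounded. Since $D\Pi(0)=0$ and $D^2\Pi(0)\preceq-c_*I$, we get $\|v\|\ge c_*M\delta/2$. Let $\theta_u$ be the angle between $u$ and $v$. For large $M$,
$$\|E_fZ_u\|\ge cM(1+\zeta\sin\theta_u).$$
At most $Ci^{d-1}$ of the vectors $u$ have $\zeta\sin\theta_u\le i$. By (16), the probability that some $u$ satisfies (17) is at most
$$C\sum_{i\ge1}i^{d-1}e^{-cMi\Lambda}\le Ce^{-cM\Lambda}.$$

In both cases a fixed $(s,t)$ contributes at most $Ce^{-c\sqrt M\Lambda}$ to (11). The summation (14), with $\ell=1$ and $\sqrt M$ in place of $M$, completes part 1.

**Part 2.** Keep the isotropic candidates. Use $S_{s,V}$ for all nonzero proper subspaces $V$, with target $n^{-r_s}$. For the pair $(S_{s,V},S_{t,W})$, use the estimator $\hat x_\delta(S_{s,V},tI)$ if $s<t$, and $\hat x_\delta(sI,sI)$ if $s=t$. Lemma 7 still applies, because $S_{t,W}$-regularity implies $tI$-regularity.

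Types (a) and (c), and pairs with $t\ge s+g_n$, are handled as before. For $s\le t<s+g_n$ we now have $\Lambda_s\ge1$, and (7) gives
$$\Lambda\ge\zeta,\qquad \Lambda\ge(\delta n^{r_s})^c(\delta n^{r_t})^c .$$
By (3), a fixed $(s,k,t)$ produces at most $C\zeta^C\le C\Lambda^C$ estimators. This factor is absorbed by $e^{-cM\Lambda}$, and (14) holds with $\ell=1$. □

### 4.3 Proof of Theorem 1

**The densities.** Fix $m\in[s_*,s^*]$, a unit vector $u$, and a small $\delta>0$. Put $\epsilon=\delta^{m/(m-1)}$ and $h=\epsilon^{1/m}$. All smoothness matrices below have eigenvalues at least $m$.

Let $\omega:[0,\infty)\to[0,1]$ be smooth, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Put $\phi_S(x)=\omega(x^TA_S(\epsilon)x)$. A *mask* is a function of one of the forms
$$\phi_S,\qquad\phi_S(1-\phi_T),\qquad\phi_S(1-\phi_T+\phi_T\phi_{S'}),\qquad\text{where }Su=mu .$$
A mask $w$ is even and takes values in $[0,1]$. It vanishes unless $|u^Tx|\le2h$ and $\|x\|\le2\epsilon^{1/s^*}$. Its derivatives of order $i\le3$ are bounded by $Ch^{-i}$. Define
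$$f_w(x)=f_0(x)+2b\sigma\delta\,(u^Tx)\,w(x).$$

**Lemma 9** *The following hold for all sufficiently small $\sigma$ and $\delta$.*

1. *If $w=0$ on $E_T(\epsilon)$, then $f_w\in\mathcal F_T$ and its mode is $0$.*
2. *If $w=1$ on $E_S(\epsilon)$ and $Su=mu$, then $f_w\in\mathcal F_S$ and its mode is $\sigma\delta u$.*

*Proof.* The function $f_w-f_0$ is odd, so it integrates to zero. Its derivatives of order $0\le i\le3$ are bounded by $C\sigma h^{m-i}$. For $\|x\|,\|y\|<a$ we obtain
$$\|D^2f_w(x)-D^2f_w(y)\|\le C\sigma h^{m-2}\min\{1,\|x-y\|/h\}\le C\sigma\|x-y\|^\alpha .$$
In part 2, $\sigma\delta u\in\frac12E_S(\epsilon)$, because $\delta=h^{m-1}$. In both parts, therefore, $f_w$ agrees near the stated point with a quadratic that is stationary there. Together with (1), these facts show that $f_w$ is a density satisfying Assumption 1, with the stated mode.

Take this quadratic as the approximating polynomial, and write $y=x-x_{f_w}$. The remainder at $x$ is $b(\|x\|^2-a^2)_++\xi(x)$. Here $\xi=f_w-f_0$ in part 1, and $\xi=2b\sigma\delta(u^Tx)(w-1)$ in part 2.

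The first term vanishes unless $\|y\|\ge1$. It is then at most $b(1+\delta)^2\|y\|^2$, and $\|y\|^2$ is at most both $|y|_S$ and $|y|_T$.

In part 1, $|\xi|\le4b\sigma\epsilon$, and $\xi$ vanishes unless $|y|_T>\epsilon$. Thus $|\xi|\le4b\sigma|y|_T$.

In part 2, $\xi$ vanishes unless $x\notin E_S(\epsilon)$. In that case $2y\notin E_S(\epsilon)$, so $\epsilon\le2^{s^*}|y|_S$. Hence
$$\delta|u^Tx|\le\epsilon^{1-1/m}|y|_S^{1/m}+\epsilon\le C|y|_S,$$
and $|\xi|\le C\sigma|y|_S$. Since $b<L$, the lemma follows. □

**Testing.** Let $f,f_1,\dots,f_N$ be densities of this form. Suppose that $f_1,\dots,f_N$ have a common mode, at distance $\sigma\delta$ from $x_f$, and that $f_j-f$ vanishes outside a set $\Gamma_j$. We have $|f_j-f|\le C\sigma\epsilon$, and $f\ge c$ wherever $f_j\ne f$.

Let $\bar P$ be the average of the laws of the sample under the $f_j$. Then
$$E_f\left(\frac{d\bar P}{dP_f}\right)^2=\frac1{N^2}\sum_{j,l}\left(1+\int\frac{(f_j-f)(f_l-f)}{f}\right)^n\le\frac1{N^2}\sum_{j,l}e^{C\sigma^2n\epsilon^2\mathrm{vol}(\Gamma_j\cap\Gamma_l)}. \tag{18}$$
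If the right side is at most 2, then $\bar P(F)\le(2P_f(F))^{1/2}$ for every event $F$. Take $F=\{\|x_n-x_f\|\ge\sigma\delta/2\}$. Either $P_f(F)\geq1/8$ or $\bar P(F^c)\geq1/2$. So every estimator satisfies
$$P_g(\|x_n-x_g\|\ge\sigma\delta/2)\ge1/8\quad\text{for some }g\in\{f,f_1,\dots,f_N\}. \tag{19}$$
We use this in two ways.

*Two densities.* Given $S$ and $T$, label them so that $Su=mu$ with $m=m(S,T)$. By Lemma 9, the masks $\phi_S$ and $\phi_S(1-\phi_T)$ give densities in $\mathcal F_S$ and $\mathcal F_T$. They differ only on $2(E_S(\epsilon)\cap E_T(\epsilon))$. By (6), this set has volume at most $Cc_{S,T}^{-1/2}\epsilon^\kappa$. Thus (19) holds whenever $\Lambda(S,T)\le1$, with a small $\sigma$ that depends on the pair only through $c_{S,T}$.

*Rotated boxes.* Let $\Gamma$ be a centred box with two sides in ratio at least $N^2$. Let $Q_j$ be the rotation by the angle $j/N$ in the plane of those sides, and let $\Gamma_j=Q_j\Gamma$, $j=1,\dots,N$. Two strips of width $v$ meeting at angle $\theta$ intersect in area $v^2/\sin\theta$. Hence $\mathrm{vol}(\Gamma_j\cap\Gamma_l)\le C\,\mathrm{vol}(\Gamma)/N$ for $j\ne l$. Suppose that
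$$N\to\infty,\qquad n\epsilon^2\mathrm{vol}(\Gamma)\le C\log N. \tag{20}$$
Then (18) is at most $N^{C\sigma^2-1}+\exp\{C\log N/N\}$. So (19) holds for a small constant $\sigma$.

**The first bound.** Let $\ell=1$ and $m=s$. For constants $\eta_1,\eta_2\in(0,1)$, define $\delta$ and $t=t_n$ by
$$\delta=\eta_1\chi_{s,k}(\ell),\qquad\psi_t=\eta_2\delta .$$
Then
$$c\,\frac{\log\log n}{\log n}\le t-s\le C\,\frac{\log\log n}{\log n} \tag{21}$$
for large $n$, with $c$ and $C$ independent of $\eta_1,\eta_2$. In particular $t\le s_{k+1}$, and the second factor in (8) tends to 1.

Fix $\sigma$ as required for (19). It does not depend on $t$, because $S$ and $tI$ commute. By (2) and Markov's inequality, we can choose $\eta_2$ so small that
$$\sup_{g\in\mathcal F_{tI}}P_g(\|x_n-x_g\|\ge\sigma\delta/2)\le C(2\eta_2/\sigma)^p<1/8. \tag{22}$$
By (8), we can then choose $\eta_1$ so small that $\Lambda(S,tI)\le\ell$.

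Apply (19) to the two densities for the pair $(S,tI)$. By (22), it holds for the density in $\mathcal F_S$. This proves the first bound.

**The second bound.** For $1=k<d/2$ it follows from the first. For the other cases, choose coordinates in which $S=\mathrm{diag}(s_1,\dots,s_d)$.

If $k\ge d/2$, then $T=\mathrm{diag}(s_d,\dots,s_1)$ has $\kappa(S,T)=d/s$. The two densities with $\delta=n^{-r_s}$ give the result.

Let $2\le k<d/2$. Choose $\delta$ and $t$ as above, now with $\ell=\log\log n$. Let $u=e_1$ and
$$\Gamma=[-2\epsilon^{1/s},2\epsilon^{1/s}]^k\times[-2\epsilon^{1/t},2\epsilon^{1/t}]^{d-k}.$$
Take $N=\lfloor\zeta^{1/2}\rfloor$ rotations $Q_j$ in the plane of $e_k$ and $e_d$. By (21), $\log N\ge c\log\log n$. Also $n\epsilon^2\mathrm{vol}(\Gamma)=4^d\Lambda(S,tI)\le4^d\ell$. So (20) holds with a constant independent of $\eta_1,\eta_2$, and $\sigma$ can again be fixed first.

Put $S_j=Q_jSQ_j^T$. Since $k\ge2$, we have $S_ju=su$. With $S_0=\mathrm{diag}(s,s^*,\dots,s^*)$, let $f$ and $f_j$ have the masks
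$$\phi_{S_0}(1-\phi_{tI})\qquad\text{and}\qquad\phi_{S_0}(1-\phi_{tI}+\phi_{tI}\phi_{S_j}).$$
The first vanishes on $E_{tI}(\epsilon)$. The second equals 1 on $E_{S_j}(\epsilon)\subset E_{S_0}(\epsilon)$. By Lemma 9, $f\in\mathcal F_{tI}$ and $f_j\in\mathcal F_{S_j}$. These densities differ only on $Q_j\Gamma$, so (19) holds. By (22), it holds for one of the $f_j$. □

### 4.4 Proofs of the remaining results

**Proof of Theorem 3.** Statement 3 clearly implies statement 1.

The two densities of Section 4.3, with $\delta=n^{-r(S,T)}$, show that every estimator has risk at least $cn^{-pr(S,T)}$ on $\mathcal F_S\cup\mathcal F_T$. So statement 1 implies statement 2.

Assume statement 2. It remains true when $\nu$ is replaced by $\max\{\nu,r_{s_*}\}$, so we may assume $\nu\ge r_{s_*}$. Taking $T=S$ shows that $\nu<1/2$. Let $\mathcal C=\mathcal S$ and $\tau(S)=(\log n/n)^{\nu(S)}$. For $S,T\in\mathcal C_j$,
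$$\delta_j\ge(\log n/n)^{\min\{\nu(S),\nu(T)\}}\ge(\log n/n)^{r(S,T)}.$$
Every pair is therefore easy, and Lemma 8 gives statement 3. □

**Proof of Theorem 4.** On $\mathcal F_S$, use the single candidate $S$ with target $\tau=n^{-r(S,S)}$. Then $\Lambda=(\delta/\tau)^{1/r(S,S)}$, and Lemmas 7 and 8 give the upper bound. The two densities with $T=S$ give the lower bound.

For the union, choose coordinates in which $S=\mathrm{diag}(s_1,\dots,s_d)$, and let $T=\mathrm{diag}(s_d,\dots,s_1)$. For any two rotations of $S$, $\kappa$ is at most the sum $\sum_i1/s_{\lceil i/2\rceil}$ of the $d$ largest weights. Equality holds for the pair $(S,T)$.

If $k\ge d/2$, the single candidate $s_1I$ gives the upper bound. The two densities for $(S,T)$ give the lower bound.

Let $k<d/2$. The upper bound is Theorem 3 with $\nu\equiv\bar r$. For the lower bound, put $\delta=(\log n/n)^{\bar r}$, $m=s_1$ and $u=e_1$. Let $\Gamma$ be the centred box whose $l$th half-side is $2\epsilon^{1/s_{\min\{l,d+1-l\}}}$. Then $n\epsilon^2\mathrm{vol}(\Gamma)=4^d\log n$.

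Let $i=\lfloor d/2\rfloor+1<d$. Sides $i$ and $d$ of $\Gamma$ correspond to $s_{\lceil d/2\rceil}>s_1$ and to $s_1$, so their ratio is at least $n^c$. Thus (20) holds for rotations $Q_j$ in the plane of $e_i$ and $e_d$, with $N=\lfloor n^{c/2}\rfloor$.

Put $T_j=Q_jTQ_j^T$. Let $f$ and $f_j$ have the masks $\phi_S$ and $\phi_S(1-\phi_{T_j})$. By Lemma 9, $f\in\mathcal F_S$ and $f_j\in\mathcal F_{T_j}$. They differ only on $2(E_S(\epsilon)\cap E_{T_j}(\epsilon))$.

This set lies in $Q_j\Gamma$. Indeed, the bounds in the plane of rotation are those imposed by $T_j$, and each other coordinate is fixed by $Q_j$ and bounded by both ellipsoids. The lower bound now follows from (19). □

**Proof of Proposition 5.** Take $\mathcal C=\mathbb S$ and $\tau(S)=(\log n/n)^{r(S,S)}$. Let $A$ and $A'$ be the rounded matrices in (4) for the pairs $(S,S)$ and $(T,T)$. Both pairs are easy when $S,T\in\mathcal C_j$. Redefine $\hat x_\delta(S,T)$ using the kernel
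$$K_A+K_{A'}-K_A*K_{A'},$$
which is symmetric in $S$ and $T$.

This kernel has integral one, bounded $L_1$ norm and shrinking support. By Young's inequality, each of its three terms satisfies (9) for one of the two easy pairs. So the stochastic bounds and the Hessian bound in Lemma 7 remain valid, with $\log n$ in place of $\Lambda$.

It remains to bound the bias of the gradient. For $f\in\mathcal H_S$, put $e=K_A*Df-Df$ on $B(x_f,\varrho/2)$. The approximation by $\Pi_y$ at each point $y$ of this ball gives $\|e(y)\|\le C\delta$. The expected gradient of the new kernel estimator at $x_f$ equals $e(x_f)-(K_{A'}*e)(x_f)$, whose norm is at most $C\delta$. Hence (11) holds, and Lemma 8 completes the proof. □
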